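# A square-root barrier for inexact algorithms for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz equilibrium problems on compact convex subsets of $\mathbb R^n$ when the bifunction is available only with error $\eta$. Cost is measured in oracle calls. If the dual problem is solvable, a restarted subgradient method finds an $O(\sqrt\eta)$-solution at polynomial cost. We prove that the exponent $1/2$ cannot be improved at a cost polynomial in $n$ and $1/\eta$. This holds even for strongly monotone problems, with modulus allowed to depend on $\eta$, and for randomized algorithms that receive the whole function $f(x,\cdot)$ up to error $\eta$. Nevertheless, every accuracy $\varepsilon>\eta$ is attainable. With inexact diagonal subgradients, fixed $n\ge2$ and large $\kappa=\eta/(\varepsilon(\varepsilon-\eta))$, its deterministic cost is of order $\kappa^{n-1}$, up to a factor $\log^2(16/(\varepsilon-\eta))$.

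**Mathematical subject classification:** Primary: 90C33; Secondary: 90C60, 49J52.

**Key words:** Equilibrium problem, Inexact subgradient, Oracle complexity, Brouwer fixed point.

## 1 Introduction

Consider a nonempty compact convex set $C\subseteq\mathbb R^n$ and a bifunction $f\colon C\times\mathbb R^n\to\mathbb R$ that vanishes on the diagonal and is convex in its second argument. The *Equilibrium Problem* [3] is

$$EP(f,C)\qquad\text{find } x^*\in C\ \text{ with }\ f(x^*,y)\ge0\quad\forall\,y\in C.$$

A point $x\in C$ is an *$\varepsilon$-solution* if

$$f(x,y)\ge-\varepsilon\quad\forall\,y\in C.\tag{1}$$

Santos and Scheimberg [17] proposed a projected subgradient method for this problem that uses inexact subgradients of $f(x,\cdot)$ at $x$. Their analysis requires a weighted sum of the errors to be finite. We ask what any algorithm can achieve when the errors stay at a level $\eta>0$.

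In the classical special cases, errors are not amplified. For convex minimization, $\eta$-subgradients give an accuracy close to $\eta$ [11]. The same is true for convex-concave saddle point problems (Remark 3.4). For variational inequalities $f(x,\cdot)$ is affine, so its $\eta$-subgradients are exact. Errors also enter linearly in bounds on the dual gap of monotone problems [19].

We show that equilibrium problems behave differently. Under the normalized Lipschitz assumption H1 below, we prove the following.

1. If the dual problem is solvable and $7\sqrt\eta\le\varepsilon\le1$, then $O(\min\{\varepsilon^{-4},n^2\log^2(2/\varepsilon)\})$ inexact diagonal subgradients suffice. Finitely many suffice for every $\varepsilon>\eta$ (Theorem 3.3).
2. For $a>1/2$, no algorithm finds an $\eta^a$-solution of every strongly monotone problem with a number of calls polynomial in $n$ and $1/\eta$. This remains true if each call returns all of $f(x,\cdot)$ up to error $\eta$ (Theorem 4.3 and Corollary 4.4).
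3. For inexact diagonal subgradients the transition is abrupt. The cost is exponential in $n$ once $\eta/\varepsilon^2$ exceeds an absolute constant. In fixed dimension $n\ge2$ and for large $\kappa$, the deterministic cost is $\kappa^{n-1}$ up to a squared logarithm. For $\varepsilon<\eta\le10^{-5}$ no algorithm exists (Theorems 3.3 and 4.8).

The second statement is the main result. It covers extragradient [20], relaxation [9] and bundle [15] methods when the values, subgradients and convex subproblems of $f(x,\cdot)$ carry an error $\eta$ in value. We know of no earlier lower bound of this kind.

The closest positive results concern problems with a dual (Minty) solution. Anagnostides, Farina, Sandholm and Zhang [1] solve Lipschitz variational inequalities of this type in polynomial time, by producing cuts with a margin. Soleymani, Farina and Jaillet [18] treat set-valued operators given by a resolvent. Our algorithm uses such cuts within the scheme of combined relaxation methods [12]. It obtains them from accuracy certificates [14] computed in a small ball, an idea related to [6].

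The third statement rests on a reduction from Brouwer's fixed point problem, whose complexity was studied in [5, 10, 16]. The second needs a different construction, because a monotone operator must be hidden inside functions that the algorithm sees completely.

Section 2 describes the model and collects the tools. Section 3 contains the algorithm and the upper bounds, Section 4 the lower bounds, and Section 5 some final comments.

## 2 Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball, and $P_D$ is the projection onto $D$. The first assumption is in force throughout. Any problem with Lipschitz data can be rescaled to satisfy it.

**H1.** The diameter of $C$ is at most $1$. For $x,y\in C$, the function $f(x,\cdot)$ is $1$-Lipschitz on $\mathbb R^n$ and $f(\cdot,y)$ is $1$-Lipschitz on $C$.

**H2.** The dual problem is solvable: there is $x^*\in C$ with $f(y,x^*)\le0$ for all $y\in C$.

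We call $f$ *strongly monotone* with modulus $\mu>0$ if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ on $C\times C$, and *monotone* if this holds with $\mu=0$. Under H1 the problem has a solution [7], so monotonicity implies H2. Assumptions A1 and A2 of [17] together also imply H2.

**Definition 2.1** ([17]). An *$\eta$-diagonal subgradient* at $x\in C$ is a vector $g$ such that $\langle g,y-x\rangle\le f(x,y)+\eta$ for all $y\in\mathbb R^n$.

By H1, such a vector has norm at most $1$.

**Definition 2.2.** An *$\eta$-section* at $x\in C$ is a convex function $h$ such that $f(x,\cdot)\le h\le f(x,\cdot)+\eta$ on $\mathbb R^n$.

Every subgradient of $h$ is an $\eta$-subgradient of $f(x,\cdot)$ at the same point. Every minimizer of $h$ plus a regularizer is an $\eta$-minimizer of $f(x,\cdot)$ plus that regularizer. Thus a section is the stronger information.

An algorithm knows $C$, $\eta$ and $\varepsilon$. It learns about $f$ by calling an oracle at points of $C$, and it must work for every oracle obeying the relevant definition. All other computations are free. A randomized algorithm must return an $\varepsilon$-solution with probability at least $2/3$.

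The next two lemmas are standard (see [14] and [4], respectively). We include their short proofs.

**Lemma 2.3.** *Let $D$ be compact and convex, $x\in D\subseteq B(x,r)$ and $0<\tau\le r$. Points $z^k\in D$ are chosen successively, and after each choice a vector $g^k$ with $\|g^k\|\le1$ is revealed. Consider two rules:*

(a) *$z^1=x$ and $z^{k+1}=P_D(z^k-\tau g^k)$;*

(b) *$z^k$ is the centroid of $\{y\in D:\langle g^i,y-z^i\rangle\le0,\ i<k\}$.*

*After at most $\lceil r^2/\tau^2\rceil$ steps of* (a), *or $\lceil3n\log(2r/\tau)\rceil$ steps of* (b), *there are convex weights $\lambda_k$ such that*

$$\sum_k\lambda_k\langle g^k,y-z^k\rangle\ge-\tau\quad\forall\,y\in D.\tag{2}$$

**Proof.** (a) Sum the inequalities $\|z^{k+1}-y\|^2\le\|z^k-y\|^2+2\tau\langle g^k,y-z^k\rangle+\tau^2$ and take equal weights.

(b) If some $g^k$ is orthogonal to $D-D$, give it weight one. Otherwise, by Grünbaum's theorem [8], each cut retains at most a fraction $1-1/e$ of the volume, measured in the affine hull of $D$. Suppose that $y\in D$ satisfies $\langle g^k,y-z^k\rangle<-\tau$ for all $k$. Then $y+\frac{\tau}{2r}(D-y)$ survives all cuts. Its relative volume is at least $(\tau/2r)^n$, which is impossible after the stated number of steps. The minimax theorem now gives (2). □

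Given unit vectors $e_1,\dots,e_N$ and $\theta\in(0,1)$, we call the family *$\theta$-orthogonal* if $|\langle e_s,e_t\rangle|\le\theta$ for $s\ne t$. We call a point $x$ *$t$-blind* if $\langle x,e_s\rangle\le\theta\|x\|$ for all $s>t$. Positive multiples of a $t$-blind point are $t$-blind.

**Lemma 2.4.** *Let $e_1,\dots,e_N$ be independent and uniform on the unit sphere, with $N\le\frac14\exp(n\theta^2/4)$. Suppose that, for $\theta$-orthogonal families, the answer of an oracle at a $t$-blind point $x$ is a function $\Psi_t(x,e_1,\dots,e_{t+3})$. Let an algorithm make $Q$ calls, where $3Q+3\le N$. Then, with probability at least $7/8$, the family is $\theta$-orthogonal and the output is $3Q$-blind.*

**Proof.** For fixed $x$, the event $\langle x,e_s\rangle>\theta\|x\|$ has probability at most $\exp(-n\theta^2/2)$ [2, Lemma 2.2].

Run the algorithm with its $k$-th call answered by $\Psi_{3(k-1)}$, and regard the output as point number $Q+1$. The $k$-th point is independent of the $e_s$ with $s>3(k-1)$. Hence, except with probability $2N^2\exp(-n\theta^2/2)\le1/8$, the family is $\theta$-orthogonal and the $k$-th point is $3(k-1)$-blind for every $k$. In that event, by induction, this run coincides with the true one. □

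Finally, we quote the lower bound of Chen and Deng.

**Theorem 2.5** ([5]). *Fix $n\ge2$ and a cube $\Omega\subset\mathbb R^n$. There are $M,c,\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, and suppose that a deterministic algorithm finds, for every $M$-Lipschitz map $T\colon\Omega\to\Omega$, a point $u$ with $\|u-T(u)\|\le\alpha$. Then it evaluates $T$ at least $c\,\alpha^{-(n-1)}$ times in the worst case.*

## 3 The algorithm and its convergence analysis

Let $0\le\eta<\varepsilon\le1$ and define

$$\sigma=\varepsilon-\eta,\qquad\kappa=\frac{\eta}{\varepsilon\sigma},\qquad r=\frac\sigma4,\qquad\tau=\frac{\sigma^2}{32},\qquad R=\min\Big\{1,\max\Big\{r,\frac{8\eta}\sigma\Big\}\Big\}.\tag{3}$$

A *model* is an affine function $\ell(y)=\sum_i\lambda_i\langle g^i,y-z^i\rangle$, where the $\lambda_i$ are convex weights and $g^i$ is an $\eta$-diagonal subgradient at $z^i$. It is *supported* in any set containing the points $z^i$. Its gradient has norm at most $1$. Definition 2.1, H2 and H1 give

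$$\ell(x^*)\le\eta,\qquad\text{and}\qquad\ell\le f(z,\cdot)+\eta+2r\ \text{ on } C\ \text{ if $\ell$ is supported in } B(z,2r),\ z\in C.\tag{4}$$

A *local run* at $x\in C$ applies Lemma 2.3 to $D=C\cap B(x,r)$, with the vectors supplied by the oracle. It returns a model supported in $D$ that is at least $-\tau$ on $D$. Under rule (a), this is the iteration of [17] on $D$ with a constant step.

### 3.1 The Restarted Inexact Subgradient Method (RISM)

**Step 0:** Select rule (a) or rule (b). Set $k=1$.

**Step 1:** Let $x^k$ be the next point prescribed by this rule for the set $C$, radius $1$, tolerance $R/2$ and the vectors $d^1,\dots,d^{k-1}$.

**Step 2:** Compute $z^k\in C$ and a model $\ell_k$ supported in $B(z^k,2r)$ such that

$$\ell_k\ge-\tau\quad\text{on } C\cap B(x^k,R).\tag{5}$$

**Step 3:** If $\min_C\ell_k\ge-\sigma/2$, return $z^k$. Otherwise let $p^k$ be the projection of $x^k$ onto $\{u\in C:\ell_k(u)\le\eta\}$. Put $d^k=(x^k-p^k)/\|x^k-p^k\|$, increase $k$ and go to Step 1.

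If $R=r$, Step 2 is one local run at $z^k=x^k$. If $R>r$, it is carried out as in Lemma 3.2.

### 3.2 Convergence analysis

We first show that an iteration which does not stop produces a cut with a margin.

**Lemma 3.1.** *Assume H2. If RISM stops at iteration $k$, then $z^k$ is an $\varepsilon$-solution. Otherwise $d^k$ is well defined and $\langle d^k,x^*-x^k\rangle<-R/2$.*

**Proof.** In the first case, (4) gives $f(z^k,\cdot)\ge-\sigma/2-\eta-2r=-\varepsilon$ on $C$.

In the second case there is $y\in C$ with $\ell_k(y)<-\sigma/2$. By (5) we have $R<1$, so

$$\sigma R/4=\max\{2\tau,2\eta\}\ge\tau+\eta.$$

The set in Step 3 contains $x^*$, so $p^k$ exists. Suppose that $\|p^k-x^k\|\le R/2$. Then $u=p^k+\frac R2(y-p^k)$ lies in $C\cap B(x^k,R)$, and $\ell_k(u)<\eta-\sigma R/4\le-\tau$. This contradicts (5). Hence $\|p^k-x^k\|>R/2$, and the claim follows from $\langle d^k,x^*-p^k\rangle\le0$. □

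For $R>r$ we combine local runs with a bisection on the topological degree, in the manner of [5, 10].

**Lemma 3.2.** *If $n\ge2$ and $R>r$, Step 2 can be performed with at most $(cR/r)^{n-1}$ local runs, where $c$ is an absolute constant.*

**Proof.** Write $x=x^k$, $D=C\cap B(x,R)$ and $U=B(x,3R)$. Let $A$ be a maximal $(r/2)$-separated subset of $U$. For $a\in A$, let $\ell_a$ be the result of a local run at $P_D(a)$. It is computed at most once, and only when needed. For $q\in U$, let $\ell^q$ be the convex combination of the $\ell_a$ with weights proportional to $\max\{0,r-\|q-a\|\}$. Define the continuous map

$$\Phi(q)=q-P_D(q)+R\,\nabla\ell^q .$$

Suppose that $\Phi(q)=0$ and put $z=P_D(q)$. Then $-\nabla\ell^q$ is normal to $D$ at $z$, so $z$ minimizes $\ell^q$ on $D$. Each $a$ of positive weight has $\|z-P_D(a)\|\le r$. Thus $\ell^q(z)\ge-\tau$, and $\ell^q$ is supported in $B(z,2r)$. It therefore suffices to find a zero of $\Phi$.

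Since $\|\Phi(q)-(q-x)\|\le2R$, the degree of $\Phi$ on the interior of $U$ is one. To know $\Phi$ on a set, we need only the $\ell_a$ with $a$ within distance $r$ of that set. First determine $\Phi$ on $\partial U$. By comparison of volumes, this takes at most $6n(16R/r)^{n-1}$ runs.

Start with the cube circumscribed about $U$ and halve it cyclically along the coordinates. At each cut, determine $\Phi$ on the part of the cutting face inside $U$. Stop if it vanishes there. Otherwise keep a half whose intersection with $U$ has nonzero degree. This is possible because the degree is additive and depends only on boundary values.

A ball of radius $2r$ contains at most $9^n$ points of $A$. So once the box has diameter at most $r$, another $9^n$ runs reveal a zero. In an earlier cycle $j\ge0$, each of the $n$ faces meets $U$ in a set of diameter at most $\Delta_j=6R\min\{1,\sqrt n\,2^{-j}\}$, and $\Delta_j\ge r$. Such a set is covered by $(3\Delta_j/r)^{n-1}$ balls of radius $r$. All faces together therefore cost at most

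$$n\,9^n(18R/r)^{n-1}\sum_{j\ge0}\sqrt n\,2^{-j}$$

runs, which proves the bound. □

**Theorem 3.3.** *Assume H1 and H2, and let $0\le\eta<\varepsilon\le1$. Then RISM returns an $\varepsilon$-solution within the following numbers of $\eta$-diagonal subgradients.*

(i) *If $\eta\le\varepsilon^2/40$: $O(\varepsilon^{-4})$ under rule* (a), *and $O(n^2\log^2(2/\varepsilon))$ under rule* (b).

(ii) *If $n\ge2$: $(c(1+\kappa))^{n-1}\log^2(16/\sigma)$ under rule* (b), *where $c$ is an absolute constant.*

**Proof.** By Lemma 3.1, no convex combination of the functions $\langle d^k,\cdot-x^k\rangle$ is at least $-R/2$ at $x^*$. Since $R\ge\sigma/4$, Lemma 2.3 shows that RISM stops within $\lceil64/\sigma^2\rceil$ iterations under (a), and within $\lceil3n\log(16/\sigma)\rceil$ under (b). The same numbers bound the cost of a local run.

In case (i) we have $\sigma\ge39\varepsilon/40$ and $\eta\le\sigma^2/32$, so $R=r$. For (ii), the inequality $\min\{1,8\eta/\sigma\}\le9\eta/\varepsilon$ gives $R/r\le1+36\kappa$, and we apply Lemma 3.2. □

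**Remark 3.4.** Suppose that $f(\cdot,y)$ is concave, as in convex minimization and convex-concave saddle point problems. Apply rule (a) on all of $C$ with tolerance $\sigma$. By (2), the average $\bar z$ of the iterates satisfies $f(\bar z,\cdot)\ge-\sigma-\eta$ on $C$. So $\lceil\sigma^{-2}\rceil$ calls suffice for these problems, whatever the value of $\kappa$.

For monotone problems, sections remove the dependence on the dimension.

**Proposition 3.5.** *Assume H1, and let $f$ be monotone. For $\varepsilon>\eta$, an $\varepsilon$-solution can be found with a number of $\eta$-sections bounded in terms of $\sigma=\varepsilon-\eta$ alone.*

**Proof.** Start from $D_0=\{x^0\}\subseteq C$. In round $s$, request a section $h_z$ at each point $z$ of a maximal $(\sigma/4)$-separated subset $Z_s$ of $D_s$. If $\min_Ch_z\ge-\sigma$ for some $z$, then $z$ is an $\varepsilon$-solution. Otherwise let $D_{s+1}$ be the convex hull of $D_s$ and one minimizer over $C$ of each $h_z$. By induction, $\dim D_s$ and $|Z_s|$ are bounded in terms of $s$ and $\sigma$. It remains to bound the number of rounds.

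Put $\hat f(x,y)=f(x,y)+\frac\sigma4\langle x-x^0,y-x\rangle$, and let $x^s$ solve $EP(\hat f,D_s)$. Let $s<t$. Then $f(x^t,\cdot)\ge-\sigma/4$ on $D_{s+1}$, whereas $\min_{D_{s+1}}f(z,\cdot)<-\sigma$ for $z\in Z_s$. By H1, $x^t$ is at distance at least $3\sigma/4$ from $Z_s$, so $\|x^t-x^s\|\ge\sigma/2$. Strong monotonicity of $\hat f$ now gives $\hat f(x^s,x^t)\le-\sigma^3/16$.

The function $\hat f(x^s,\cdot)$ is convex, $2$-Lipschitz and nonnegative on $D_s$. Hence every average of points after $x^s$ is at distance at least $\sigma^3/32$ from every average of $x^0,\dots,x^s$. The variance of a block of consecutive points equals the mean variance of its two halves plus a quarter of the squared distance between their means. So $2^m$ consecutive points have variance at least $m\sigma^6/4096$. By H1, this forces $m\le4096\sigma^{-6}$. □

## 4 Lower bounds

In this section $C=B(0,1/2)$ and $\eta>0$. All our examples have the following form.

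**Lemma 4.1.** *Let $G\colon C\to\mathbb R^n$ satisfy $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2$ with $\mu>0$. Let $h(x,\cdot)$ be convex, with*

$$h(x,y)\le\langle G(x),y-x\rangle+b\|y-x\|,\qquad b^2\le\mu\eta .$$

*Then*

$$f(x,y)=\max\{\langle G(x),y-x\rangle,\ h(x,y)-\eta\}\tag{6}$$

*vanishes on the diagonal, is convex in $y$, and is strongly monotone with modulus $\mu/2$.*

**Proof.** Since $bt-\eta\le b^2t^2/(4\eta)\le\mu t^2/4$, we have

$$0\le f(x,y)-\langle G(x),y-x\rangle\le\tfrac\mu4\|y-x\|^2 .$$

Add this to the same inequality with $x$ and $y$ exchanged. □

The only exact diagonal subgradient of (6) is $G(x)$, and $G$ will be Lipschitz. With exact data, therefore, the projection method with a small constant step converges linearly on our examples. They also satisfy assumptions A1–A5 of [17].

### 4.1 Inexact sections

We need a monotone operator that is hard to find but has positive inner product with directions we can afford to reveal. We build it from the game in which the larger number wins, placing the numbers on a binary tree. The same dyadic decomposition underlies the logarithmic bound for triangular truncation [13].

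Fix an integer $m\ge4$ and put

$$N=2^m-1,\qquad\theta=\frac1{80m^3},\qquad\gamma=\frac1{16m},\qquad\omega=3m\theta .$$

Number the nodes of the complete binary tree with $m$ levels by $1,\dots,N$ in preorder: a node, then its left subtree, then its right subtree. Each set $\{t,\dots,N\}$ is then a disjoint union of at most $m$ full subtrees.

Let $e_1,\dots,e_N$ be $\theta$-orthogonal. Let $v_t$ be the sum of the $e_s$ over $t$ and its ancestors, and let $v_0=0$. Thus $\|v_t\|\le m$. For probability vectors $p,q$ on $\{0,\dots,N\}$, write

$$Vp=\sum_tp_tv_t,\qquad S(p,q)=\sum_{s,t}p_sq_t\operatorname{sign}(s-t).$$

The form $S$ is bilinear and skew-symmetric. Given $\xi\in\mathbb R^n$, choose $p$ such that

$$\langle Vp-\xi,Vq-Vp\rangle+\gamma S(p,q)\ge0\quad\forall\,q.\tag{7}$$

Such a $p$ exists, since (7) is a continuous variational inequality on a simplex. Put $T(\xi)=Vp$. Adding two instances of (7) gives

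$$\|T(\xi)-T(\xi')\|^2\le\langle\xi-\xi',T(\xi)-T(\xi')\rangle .$$

So $T$ is well defined and nonexpansive, and $I-T$ is monotone. Finally, let $a_t(\xi)=\max_{s\ge t}\langle\xi,e_s\rangle$ for $1\le t\le N$, and $a_0=+\infty$.

**Lemma 4.2.** *If $1\le t\le N$ and $a_t(\xi)\le3\omega$, then $\langle\xi-T(\xi),\xi-v_t\rangle\ge\gamma/2$.*

**Proof.** Let $p$ solve (7), let $w=\sum_{s\ge t}p_s$, and let $c_s$ be the mass of the subtree rooted at $s$. Then

$$Vp=\sum_sc_se_s,\qquad\sum_sc_s\le m,\qquad\sum_{s\ge t}c_s\le mw,\qquad\sum_{s\ge t}c_s^2\ge\frac{w^2}m .$$

The last inequality is Cauchy–Schwarz over the roots of the subtrees that form $\{t,\dots,N\}$.

Obtain $q$ from $p$ by moving the mass of each node $s\ge t$ to its last ancestor smaller than $t$, or to $0$ if there is none. Then $Vp-Vq=\sum_{s\ge t}c_se_s$, and $S(p,q)=S(p,q-p)\le2w$. By (7),

$$2\gamma w\ \ge\ \Big\langle Vp-\xi,\sum_{s\ge t}c_se_s\Big\rangle\ \ge\ \frac{w^2}m-\theta m^2w-3\omega mw .$$

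Hence $w\le m(2\gamma+10\theta m^2)=1/4$.

Now let $q$ be the unit mass at $t$. Then $S(p,q)\le w-(1-w)\le-1/2$, and (7) gives $\langle\xi-T(\xi),T(\xi)-v_t\rangle\ge\gamma/2$. Adding $\|\xi-T(\xi)\|^2$ to the left side completes the proof. □

We can now prove the main result.

**Theorem 4.3.** *Let $m\ge4$ be an integer, and suppose that*

$$n\ge10^5m^7,\qquad10^{11}m^{13}\varepsilon^2\le\eta<\varepsilon .$$

*Consider the problems on $B(0,1/2)$ that satisfy H1 and are strongly monotone with modulus $1/(3200m^7)$. Every randomized algorithm that finds an $\varepsilon$-solution of each of them needs more than $2^{m-2}$ $\eta$-sections in the worst case.*

**Proof.** *Construction.* For $1\le t\le N$ and $\|u\|\le m$, define

$$\pi_t(\xi)=\min\Big\{1,\ \frac1\omega\max\{0,\ a_t(\xi)-2\omega,\ 2\omega-a_{t-1}(\xi)\}\Big\},$$

$$\varphi(\xi,u)=\max\Big\{0,\ \max_t\Big[\frac\gamma2-\langle\xi-u,\xi-v_t\rangle-2m^2\pi_t(\xi)\Big]\Big\}.$$

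We have $\langle\xi-u,\xi-v_t\rangle\ge\|\xi-\frac{u+v_t}2\|^2-m^2$. Therefore

$$\text{the $t$-th bracket is negative if }\ \pi_t(\xi)=1\ \text{ or }\ \|\xi\|\ge3m.\tag{8}$$

It follows that $\varphi(\cdot,u)$ is Lipschitz with constant $8m+2m^2/\omega\le62m^4$. Moreover,

$$\varphi(\xi,T(\xi))=0.\tag{9}$$

Indeed, Lemma 4.2 handles the indices with $a_t(\xi)\le3\omega$, and (8) handles the others.

Set

$$\beta=\frac1{100m^4},\qquad\nu=\frac\gamma{m^2},\qquad\delta=2\cdot10^5m^6\varepsilon .$$

The hypothesis gives $m\delta^2\le\eta<\varepsilon$, and hence $m\delta\le1/12$. Writing $\xi=x/\delta$, define

$$G(x)=\beta\delta\big((1+\nu)\xi-T(\xi)\big),$$

$$h(x,y)=\beta\delta\max_{\|u\|\le m}\big\{\langle(1+\nu)\xi-u,\,y-x\rangle-\varphi(\xi,u)\big\}.$$

Let $f$ be given by (6), and let the oracle return $h(x,\cdot)$.

*Admissibility.* The operator $G$ is strongly monotone with $\mu=\beta\nu=1/(1600m^7)$. By (9) and $\varphi\ge0$,

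$$\langle G(x),y-x\rangle\le h(x,y)\le\langle G(x),y-x\rangle+2m\beta\delta\|y-x\|.$$

Also $(2m\beta\delta)^2=0.64\,\mu m\delta^2\le\mu\eta$. So Lemma 4.1 applies, and $f\le h\le f+\eta$. Thus $h(x,\cdot)$ is an $\eta$-section.

Both terms of (6) are $2\beta$-Lipschitz in $y$. For $y\in C$, their Lipschitz constants in $x$ are at most $5\beta$ and $\beta(4+62m^4)$. Hence H1 holds.

*What a call reveals.* Let $x$ be $t$-blind. If $\|\xi\|>3m$, then $\varphi(\xi,\cdot)=0$. Otherwise $\langle\xi,e_s\rangle\le\omega$ for all $s>t$. Then $\pi_j(\xi)=1$ for $j\ge t+2$, so these brackets can be dropped by (8). Each remaining $\pi_j$ depends only on $\max\{a_j,\omega\}$ and $\max\{a_{j-1},\omega\}$, which are determined by $e_1,\dots,e_t$. In both cases $h(x,\cdot)$ is determined by $x,e_1,\dots,e_{t+1}$.

*Blind points are not solutions.* Let $x$ be $t$-blind for some $t<N$. If $\|\xi\|>3m$, take $y=-x/(2\|x\|)$. Then $h(x,y)\le-\beta\delta m<-\varepsilon$.

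Otherwise $a_N(\xi)\le\omega$. Let $j$ be the first index with $a_j(\xi)\le2\omega$, so that $\pi_j(\xi)=0$. Put $y=x-\gamma(\xi-v_j)$. Then $\|y\|\le3m\delta+4m\gamma\le1/2$, so $y\in C$. Since $\gamma\le1$,

$$\varphi(\xi,u)\ge\gamma\varphi(\xi,u)\ge\gamma\Big(\frac\gamma2-\langle\xi-u,\xi-v_j\rangle\Big).$$

Together with $\langle\xi,\xi-v_j\rangle\ge-m^2/4$, this yields

$$h(x,y)\le\beta\delta\Big(\frac{\gamma\nu m^2}4-\frac{\gamma^2}2\Big)=-\frac{\delta}{102400\,m^6}<-\varepsilon .$$

As $f\le h$, in neither case is $x$ an $\varepsilon$-solution.

*Conclusion.* Draw the $e_t$ at random. The bound on $n$ gives $N\le\frac14\exp(n\theta^2/4)$, and $Q=2^{m-2}$ satisfies $3Q+3\le N$. By Lemma 2.4, with probability at least $7/8$ the problem is admissible and an algorithm making $Q$ calls fails. Hence it fails with probability at least $7/8$ on some admissible problem. □

**Corollary 4.4.** *Let $a>1/2$. No randomized algorithm finds an $\eta^a$-solution of every strongly monotone problem satisfying H1 with a number of $\eta$-sections bounded by a polynomial in $n$ and $1/\eta$.*

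**Proof.** We may assume $a<1$. Take $\varepsilon=\eta^a$, $m=\lfloor(10^{-11}\eta^{1-2a})^{1/13}\rfloor$ and $n=10^5m^7$, and let $\eta\to0$. □

### 4.2 Inexact diagonal subgradients

For the weaker oracle, two problems can give identical answers at every point.

**Lemma 4.5.** *Let $0<\mu\le1/4$ and $0<\delta\le1/50$ satisfy $9\varepsilon\le\mu\delta$ and $196\mu\delta^2\le\eta$. Let $g\colon C\to\mathbb R^n$ be $\frac12$-Lipschitz, with $\|g(x)-\mu x\|\le2\mu\delta$. Then there are two problems satisfying H1 and strongly monotone with modulus $\mu/2$, such that:*

(i) *$g(x)$ is an $\eta$-diagonal subgradient of both, at every $x\in C$;*

(ii) *every common $\varepsilon$-solution $x$ satisfies $\|g(x)\|\le8(\varepsilon-\eta)$.*

**Proof.** Fix a unit vector $e$. Use (6) with

$$h(x,y)=\langle g(x),y-x\rangle,\qquad G(x)=\mu(x-x^*),\qquad x^*=\pm12\delta e .$$

Lemma 4.1 applies with $b=14\mu\delta$. Both $G$ and $g$ are $\frac12$-Lipschitz and bounded by $1/4$, which gives H1. Part (i) follows from (6).

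Let $x$ be a common $\varepsilon$-solution, and write $g=g(x)$. Choose the sign so that $\langle g,x^*\rangle\le0$, and write $G=G(x)$. Then $\langle G,g\rangle\ge\mu\langle x,g\rangle$.

Suppose that $\|x\|>4\delta$. Then $\|g\|\ge2\mu\delta$ and $\langle x,g\rangle\ge\frac{\sqrt3}2\|x\|\|g\|$. For $y=-g/(2\|g\|)$ we get $\langle g,y-x\rangle\le-\mu\delta$ and

$$\langle G,y-x\rangle\le-\sqrt3\,\mu\delta+\tfrac\mu4\|x^*\|^2\le-\mu\delta .$$

Thus $f(x,y)<-\varepsilon$, a contradiction.

Hence $\|x\|\le4\delta$. This gives $\|G\|\ge8\mu\delta$ and $\langle G,g\rangle\ge-\frac12\|G\|\|g\|$. Let $w$ be the unit bisector of $G$ and $g$, or $G/\|G\|$ if $g=0$. Then $\langle G,w\rangle\ge\|G\|/2$ and $\langle g,w\rangle\ge\|g\|/2$. At $y=x-w/4\in C$ we obtain

$$-\varepsilon\le f(x,y)\le\max\{-\mu\delta,\ -\|g\|/8-\eta\},$$

which proves (ii). □

This turns any algorithm for our problem into one for Brouwer's.

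**Proposition 4.6.** *Let $10^5\varepsilon^2\le\eta<\varepsilon$. Suppose that an algorithm finds an $\varepsilon$-solution of every strongly monotone problem on $C$ satisfying H1, using $Q$ $\eta$-diagonal subgradients. Let $T\colon\mathbb R^n\to B(0,1)$ be such that $I-T$ is $\Lambda$-Lipschitz. Then $Q$ evaluations of $T$ suffice to find, with probability at least $1/3$, a point $\xi$ with*

$$\|\xi-T(\xi)\|\le10^5\Lambda/\kappa .$$

*If the algorithm is deterministic, so is this procedure, and it always succeeds.*

**Proof.** Put $\delta=\eta/(1800\varepsilon)$, $\mu=9\varepsilon/\delta$, $\xi=x/\delta$ and

$$g(x)=\mu\big(x-P_{B(0,\delta)}(x)\big)+P_{B(0,\mu\delta)}\Big(\frac\delta{4\Lambda}\big(\xi-T(\xi)\big)\Big).$$

The hypotheses of Lemma 4.5 hold. The first summand is a nonnegative multiple of $\xi$. It vanishes unless $\|\xi\|>1$, and in that case $\langle\xi,\xi-T(\xi)\rangle\ge0$. So the two summands have nonnegative inner product, and

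$$\|g(x)\|\ge\min\Big\{9\varepsilon,\ \frac\delta{4\Lambda}\|\xi-T(\xi)\|\Big\}.$$

Run the algorithm with the oracle $g$. Its output solves both problems of Lemma 4.5 with probability at least $1/3$, and always if it is deterministic. In that event $\|\xi-T(\xi)\|\le32\Lambda\sigma/\delta=57600\Lambda/\kappa$. □

For large $n$ we use a Euclidean version of the path construction of [10]; compare [16].

**Lemma 4.7.** *Let $\theta=1/100$ and $\rho=10^{-3}$. To every $\theta$-orthogonal family one can associate a map $T\colon\mathbb R^n\to B(0,1)$, Lipschitz with an absolute constant, with the following property. If $\xi$ is $t$-blind and $t+3\le N$, then $T(\xi)$ is determined by $\xi,e_1,\dots,e_{t+3}$, and $\|\xi-T(\xi)\|\ge\rho/2$.*

**Proof.** Let $\Gamma$ be the piecewise affine path with $\Gamma(0)=0$ and $\Gamma(j)=e_j$, constant outside $[0,N]$. It is $2$-Lipschitz. For $s,s'\in[0,N]$ and $\lambda\in[0,1]$,

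$$\|\Gamma(s)-\Gamma(s')\|\ge\tfrac25\min\{1,|s-s'|\},\qquad\|\Gamma(s)-\lambda\Gamma(s-1)\|\ge\tfrac25\ \text{ if } s\ge1.\tag{10}$$

For orthonormal vectors, both bounds hold with $1/\sqrt5$ in place of $2/5$. The extreme cases are $(a-b)^2+b^2\ge(a+b)^2/5$ and $a^2+(1-2a)^2\ge1/5$. At most four vectors are involved, so $\theta$-orthogonality changes norms by less than $2\%$. This proves (10).

Let $d$ be the distance from $\xi$ to the path, attained at $\Gamma(s_0)$ with $s_0\in[0,N]$. For $d<4\rho$, put

$$\psi(\xi)=\min\{s+3\|\xi-\Gamma(s)\|:\ s\in[0,N],\ \|\xi-\Gamma(s)\|\le1/6\}.$$

By (10), the value at an admissible $s$ is at least $s_0-\frac52d+\frac12\|\xi-\Gamma(s)\|$. Hence $|\psi(\xi)-s_0|\le3d$, and every minimizer has $\|\xi-\Gamma(s)\|\le11d<1/20$. So $\psi$ is locally $3$-Lipschitz. Define

$$T(\xi)=\begin{cases}\Gamma(\psi(\xi)+1-d/\rho),&d\le2\rho,\\(3-d/\rho)\,\Gamma(\psi(\xi)-1),&2\rho\le d\le3\rho,\\0,&d\ge3\rho.\end{cases}$$

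This map is locally, and hence globally, Lipschitz with an absolute constant.

Let $\xi$ be $t$-blind. For $s\ge t+1$ we have $\|\xi-\Gamma(s)\|^2\ge\|\Gamma(s)\|^2-\theta^2>1/36$. Thus only $e_1,\dots,e_{t+3}$ enter $T(\xi)$, and $s_0\le N-2$ whenever $d<4\rho$. There are three cases.

- If $d<\rho/2$, then $T(\xi)=\Gamma(s)$ with $s_0+0.49\le s\le N$. By (10), $\|\xi-T(\xi)\|\ge0.19$.
- If $2\rho<d<3\rho$ and $s_0\ge1$, then (10) gives $\|\xi-T(\xi)\|\ge\frac25-7d$.
- In all other cases $T(\xi)$ lies on the path, so $\|\xi-T(\xi)\|\ge d\ge\rho/2$. □

**Theorem 4.8.** *Consider algorithms that use $\eta$-diagonal subgradients to find an $\varepsilon$-solution of every strongly monotone problem on $B(0,1/2)$ satisfying H1. There are absolute constants $c_0,c_1,n_0>0$, and constants $b_n,\kappa_n>0$ depending only on $n$, such that the following hold.*

(i) *If $c_0\varepsilon^2\le\eta<\varepsilon$ and $n\ge n_0$, a randomized algorithm needs at least $\exp(c_1n)$ calls.*

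(ii) *If $n\ge2$, $\eta<\varepsilon\le10^{-6}$ and $\kappa\ge\kappa_n$, a deterministic algorithm needs at least $b_n\kappa^{n-1}$ calls.*

(iii) *If $\varepsilon<\eta\le10^{-5}$, no such algorithm exists, even a randomized one.*

**Proof.** (i) Apply Proposition 4.6 to the maps of Lemma 4.7, with random $e_t$ and $N=\lfloor\frac14\exp(n\theta^2/4)\rfloor$. Since $\kappa\ge c_0$, a large $c_0$ makes $10^5\Lambda/\kappa<\rho/2$. If $3Q+3\le N$, Lemma 2.4 gives a family on which the procedure succeeds with probability at most $1/8$. This contradicts Proposition 4.6, so $Q>N/3-1$.

(ii) Take $\kappa_n\ge2\cdot10^5$. If $\eta\le\varepsilon/2$, then $\eta/\varepsilon^2\ge\kappa/2$. Otherwise $\eta/\varepsilon^2\ge1/(2\varepsilon)$. In both cases Proposition 4.6 applies.

Fix a cube $\Omega\subseteq B(0,1)$ and an $M$-Lipschitz map $T_0\colon\Omega\to\Omega$, and take $T=T_0\circ P_\Omega$. The point $u=P_\Omega(\xi)$ satisfies

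$$\|u-T_0(u)\|\le\|\xi-T(\xi)\|\le10^5(1+M)/\kappa .$$

The bound follows from Theorem 2.5.

(iii) Use Lemma 4.5 with $\mu=1/4$, $\delta=\sqrt\eta/7$ and $g(x)=\mu(x-P_{B(0,\delta)}(x))$. The two problems give the same answers and have no common $\varepsilon$-solution. □

Part (ii) and Theorem 3.3 (ii) give the order $\kappa^{n-1}$ announced in the abstract and the introduction. The lower half of that statement carries one further restriction: it is proved for small accuracies, $\varepsilon\le10^{-6}$.

## 5 Concluding remarks

For Lipschitz equilibrium problems with a dual solution, a small error $\eta$ sets two thresholds. Every accuracy above $\eta$ can be reached, but the best power of $\eta$ reachable with polynomially many calls is $\eta^{1/2}$. Strong monotonicity, randomization and access to whole inexact sections do not change this exponent. Restarting the inexpensive iteration of [17] already attains it.

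These results concern the accuracy (1), not the dual gap. The modulus of strong monotonicity in Theorem 4.3 decreases polynomially with $m$. Implicit methods that are handed solutions of auxiliary equilibrium problems lie outside our oracle model.

Two quantitative gaps remain. One is the squared logarithm between Theorems 3.3 (ii) and 4.8 (ii). The other is the exact cost of inexact sections for monotone problems, which lies between the bound of Theorem 4.3 and the very large dimension-free bound of Proposition 3.5.
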